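# Hypergradient-based Bilevel Reinforcement Learning with Optimal Label Complexity and No Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning (RL) fits a reward to preference labels while the labeled trajectories come from the policy that is optimal for that reward. In continuous spaces, the best known guarantees need $\tilde O(\epsilon^{-2})$ transitions and $O(\epsilon^{-2})$ labels to make the squared hypergradient norm $O(\epsilon)$. They also either assume realizability or stop at an approximation floor. We give a Hessian-free, polynomial-time algorithm that has no floor, even for an unrealizable policy class. It uses $O(\epsilon^{-1})$ iterations, $\tilde O(\epsilon^{-3/2})$ unlabeled transitions and $\tilde O(W\epsilon^{-1})$ labels. The labels are collected once, before training, under a reference policy with coverage constant $W$. The bounds do not depend on the number of parameters and need no model of the teacher. We prove that $\Omega(W\epsilon^{-1})$ such labels are necessary, and that $\Omega(\epsilon^{-1})$ remain necessary with fully interactive feedback.

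## 1 Introduction

Reward design and reinforcement learning from human feedback (RLHF) are naturally bilevel problems. The outer level chooses a reward, and the inner level trains a policy on it. Training consumes environment transitions and preference labels, and the labels are usually far more expensive. For example, the experiments of Saxena et al. (2026) allow 500,000 transitions and 500 labels.

Chakraborty et al. (2024) used the exact hypergradient, which involves an inverse Hessian. Gaur et al. (2025) avoided the Hessian with a penalty method and obtained sample complexity $\tilde O(\epsilon^{-3})$. Saxena et al. (2026, Theorem 4.6) replaced the response of the policy by that of a Boltzmann policy. With $\tilde O(\epsilon^{-2})$ samples they bound the gradient of the outer objective $\Phi$ by

$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le O(\epsilon)+O(\epsilon_{approx})+O(\epsilon_{fd})+O(\epsilon_{kl}).$$

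The last three terms measure how poorly the critic and policy classes represent value functions and Boltzmann policies. More data does not reduce them. Gaur et al. (2026) obtained $\tilde O(\epsilon^{-2})$ without a floor, for finite actions and value functions that lie in the span of the critic's features. Both $\tilde O(\epsilon^{-2})$ methods request new labels at every iteration.

**Definition 1.1 (Informal).** A reference policy has *coverage constant* $W$ if no policy in the class makes a comparison more than $W$ times as likely as the reference does.

Our starting point is that $\epsilon^{-1}$ labels suffice to estimate one hypergradient, so we try to reuse one such set for the whole run. The obstacle is overfitting. The iterates depend on the labels, and uniform convergence would cost a factor of the dimension. We instead let each labeled set learn its own overfitting error from another set that is consulted half as often. Unlabeled rollouts carry these corrections over to new policies. Our contributions are as follows.

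1. **Optimal label complexity.** One round of $\tilde O(W\epsilon^{-1})$ labels suffices (Theorem 4.5). For labels from the reference policy, this is optimal in both $W$ and $\epsilon$ up to logarithms (Theorem 4.8).
2. **Removing the error floor.** The terms $\epsilon_{approx}$, $\epsilon_{fd}$ and $\epsilon_{kl}$ disappear, together with the assumptions that define them.
3. **Improving total sample complexity.** The total falls to $\tilde O(\epsilon^{-3/2})$. For episodic tasks with bounded transition densities it falls to the optimal $\tilde O(\epsilon^{-1})$ (Corollary 4.9).
4. **Label reuse under policy shift.** We answer adaptively chosen gradient queries under changing sampling distributions, at a label cost polylogarithmic in their number (Theorem 3.2).

**Table 1: Guarantees for bilevel RL.** Assumptions differ between rows. Problem constants, including $W$, are suppressed. A dash means that we quote no separate label count.

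| Reference | Spaces | Approximation terms | Samples | Labels |
|---|---|---|---|---|
| Yang et al. (2025) | finite | tabular | $\tilde O(\epsilon^{-3.5})$ | – |
| Zeng et al. (2026) | finite | tabular | $\tilde O(\epsilon^{-3})$ | – |
| Gaur et al. (2025) | continuous | critic floor | $\tilde O(\epsilon^{-3})$ | – |
| Saxena et al. (2026) | continuous | critic and policy floors | $\tilde O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Gaur et al. (2026) | finite actions | realizable values assumed | $\tilde O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| **This paper** | continuous | **none** | $\tilde O(\epsilon^{-1.5})$ | $\tilde\Theta(\epsilon^{-1})$ |

## 2 Problem Formulation

**Markov Decision Process (MDP).** The state space $\mathcal S$ and action space $\mathcal A$ are Borel subsets of Euclidean spaces, and $\gamma\in(0,1)$ is the discount factor. The initial law and the transition kernel are unknown. The learner can only roll out policies from the initial law. It can evaluate the reward $r(s,a,x)$, $x\in\mathbb R^{d_x}$, the policy density $\pi(a|s,\theta)$, $\theta\in\mathbb R^{d_\theta}$, and their gradients. For a temperature $\tau\ge0$, the inner objective is

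$$J(\theta,x)=\mathbb E_\theta\sum_{h\ge0}\gamma^h\big[r(s_h,a_h,x)-\tau\log\pi(a_h|s_h,\theta)\big].\tag{1}$$

**Bilevel Reinforcement Learning.** A *comparison* $z=(d_0,\dots,d_{I-1})$ consists of $I$ independent trajectories of a fixed length $H$. Its law under policy $\theta$ is $P_\theta$. Given $z$, the teacher returns label $i$ with probability $p_i(z)$, independently of everything else. The functions $p_i$ are unknown and only assumed measurable. Label $i$ incurs a known loss $l_i(z,x)$. The Bradley–Terry loss is

$$l_i(z,x)=\log\sum_je^{R_x(d_j)}-R_x(d_i),$$

where $R_x(d)$ is the total reward of $d$. The problem is to minimize

$$\Phi(x)=\phi(x,\theta^*(x)),\qquad \phi(x,\theta)=\sum_{i=0}^{I-1}\mathbb E_{z\sim P_\theta}[p_i(z)l_i(z,x)],\tag{2}$$

where $\theta^*(x)$ is the selected maximizer of $J(\cdot,x)$ *within the policy class*.

Let $\nu$ be the law of a comparison under a known reference policy $\pi_{\rm ref}$. A coverage constant is a number $W\ge1$ such that

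$$w_\theta(z):=\frac{dP_\theta}{d\nu}(z)=\prod_{(s,a)\in z}\frac{\pi(a|s,\theta)}{\pi_{\rm ref}(a|s)}\le W\quad\text{for all }\theta,z.\tag{3}$$

We write $\nu(f)=\int f\,d\nu$.

## 3 Proposed Approach

We first express the exact hypergradient through expectations of first-order quantities. We then state the theorem that lets us reuse labels, and finally give the algorithm. The regularity assumptions are in Section 4.

### 3.1 Exact Hypergradient without Realizability

For $\omega=(x,\theta,v)$ with $v\in\mathbb R^{d_\theta}$, define

$$\mathcal L(\omega)=\phi(x,\theta)+\langle v,\nabla_\theta J(\theta,x)\rangle .$$

Let $A(x)=-\nabla^2_{\theta\theta}J(\theta^*(x),x)$ and $v^*(x)=A(x)^{-1}\nabla_\theta\phi(x,\theta^*(x))$. The following identity is standard.

**Lemma 3.1.** $\nabla\Phi(x)=\nabla_x\mathcal L(x,\theta^*(x),v^*(x))$.

*Proof.* The implicit function theorem applied to $\nabla_\theta J(\theta^*(x),x)=0$ gives $\nabla\theta^*=A^{-1}\nabla^2_{\theta x}J$. Now apply the chain rule to (2). ∎

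For a trajectory $\xi$ of length $\bar H$ and a comparison $z$, both drawn under a policy $\bar\theta$, define

$$\hat J(\theta,x;\xi)=\sum_{h<\bar H}\gamma^h\Lambda_h\,\big[r(s_h,a_h,x)-\tau\log\pi(a_h|s_h,\theta)\big],\qquad \Lambda_h=\prod_{h'\le h}\frac{\pi(a_{h'}|s_{h'},\theta)}{\pi(a_{h'}|s_{h'},\bar\theta)},$$

$$\hat{\mathcal D}(\omega;\xi)=\frac{\hat J(\theta+\sigma v,x;\xi)-\hat J(\theta,x;\xi)}{\sigma},\qquad \hat\phi_i(\omega;z)=\frac{dP_\theta}{dP_{\bar\theta}}(z)\,l_i(z,x).$$

The vector

$$\mathcal G(\omega)=\mathbb E\nabla\hat{\mathcal D}(\omega;\xi)+\sum_{i=0}^{I-1}\mathbb E\big[p_i(z)\nabla\hat\phi_i(\omega;z)\big]\tag{4}$$

does not depend on $\bar\theta$, and it tends to $\nabla\mathcal L(\omega)$ as $\sigma\to0$ and $\bar H\to\infty$. It needs neither second derivatives nor a critic. The two terms of $\hat{\mathcal D}$ share a trajectory, so a small $\sigma$ does not increase the variance. Gaur et al. (2026) use this device as well.

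### 3.2 Label Reuse Theorem

The last $I$ terms of (4) have the following form. A point $z$ has a binary label with unknown conditional mean $p(z)$. A *request* is a pair $(w,F)$ with these properties:

- $0\le w\le W$, $\nu(w)=1$, and unlabeled points can be drawn from the law $w\nu$;
- $F$ takes values in the unit ball of a Euclidean space of any dimension.

The *target* of the request is $\bar F=\nu(wpF)$. A *caller* chooses each request as a function of the earlier answers and its own independent randomness.

**Theorem 3.2.** Let $R\ge1$ be an integer and $\alpha_*,\zeta\in(0,1)$. Algorithm 2 (Appendix B.2) draws $\tilde O(W\alpha_*^{-2})$ labeled points from $\nu$ before the first request. It then draws $\tilde O(\alpha_*^{-2})$ unlabeled points per request. For every $p$ and every caller making at most $R$ requests, its answers $\hat F_r$ satisfy

$$\sum_r\|\hat F_r-\bar F_r\|^2\le R\alpha_*^2$$

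with probability at least $1-\zeta$. Here $\tilde O$ hides only absolute constants and powers of $\log(2RW/(\alpha_*\zeta))$.

The proof is in Appendix C.

### 3.3 Label-Reusing Hypergradient Optimization (LHO) Algorithm

Let $L$ be the smoothness constant of Lemma D.1, let $\mu$ be the curvature in Assumption 4.3, and put $\kappa=L/\mu$. Let $\Pi$ be the projection onto $\{\|v\|\le\kappa\}$.

**Algorithm 1 (LHO).** Input: $x_0$ and $\theta_{\rm init}$.

1. Collect all labeled comparisons under $\pi_{\rm ref}$.
2. Compute $\theta_0$ by the warm start of Lemma D.2, and set $v_0=0$.
3. For $t=0,\dots,T-1$, obtain an estimate $\hat g_t=(\hat g_t^x,\hat g_t^\theta,\hat g_t^v)$ of $\mathcal G(\omega_t)$ and set

$$x_{t+1}=x_t-\beta\hat g^x_t,\qquad\theta_{t+1}=\theta_t+\hat g^v_t/L,\qquad v_{t+1}=\Pi(v_t+\hat g^\theta_t/L).\tag{5}$$

The policy update uses the $v$-block because $\nabla_v\mathcal L=\nabla_\theta J$. Each $\hat g_t$ is a sum of logarithmically many estimated increments of $\mathcal G$ along the path of iterates. The label-dependent parts of these increments come from Algorithm 2. Appendix B gives the full implementation.

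## 4 Theoretical Analysis

We state the assumptions and results, and then sketch the main proof. Derivatives are measured in operator norm, and all bounds are uniform in their arguments.

**Assumption 4.1.** The functions $r$ and $l_i$ are $C^2$ in $x$. They and their first two derivatives are bounded by $G\ge1$. The function $\log\pi$ is $C^3$ in $\theta$, and its first three derivatives are bounded by $G$.

For the Bradley–Terry loss, the bounds on $l_i$ follow from those on $r$ after enlarging $G$. Saxena et al. (2026) assume the first-order bounds pointwise. To make $\Phi$ smooth, their Lemma C.1 also assumes Lipschitz gradients of $\phi$ and Lipschitz Hessians of $J$. We require the stronger, pointwise form of these conditions. Gaur et al. (2026) use pointwise bounds up to order four.

**Assumption 4.2.** $|\log\pi(a|s,\theta)|\le C_{\log}$.

This is also assumed by Saxena et al. (2026). If $\pi_{\rm ref}$ is the initial policy, it implies (3) with $W=e^{2IHC_{\log}}$. Finite coverage is therefore not an additional assumption.

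**Assumption 4.3.** The selection $\theta^*$ is continuous, $\nabla_\theta J(\theta^*(x),x)=0$, and $A(x)\succeq\mu\,\mathrm{Id}$ for all $x$, where $\mu>0$.

This is the nondegenerate branch of Saxena et al. (2026, Assumption 4.5), stated for all $x$. Their Polyak–Łojasiewicz (PL) condition turns nonsingularity into this curvature bound. Our proof also applies to a branch of local maximizers.

**Assumption 4.4.** If $J(\theta,x_0)\ge J(\theta_{\rm init},x_0)$, then $\|\nabla_\theta J(\theta,x_0)\|\ge\mu\|\theta-\theta^*(x_0)\|$.

This inequality follows from the PL and quadratic growth conditions used in their Lemma 4.9. We need it for one reward parameter and on one superlevel set.

**Theorem 4.5.** Let Assumptions 4.1–4.4 hold, let $W$ satisfy (3), and let $\epsilon,\zeta\in(0,1)$. With the parameters of Appendix B and with probability at least $1-\zeta$, Algorithm 1 completes $T=O(\epsilon^{-1})$ iterations and

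$$\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x_t)\|^2\le\epsilon .$$

It uses $\tilde O(W\epsilon^{-1})$ labeled comparisons, drawn independently from $\nu$ before training, and $\tilde O(\epsilon^{-3/2})$ further transitions without labels. The hidden factors are polynomial in $G,C_{\log},\tau,I,H,1/\mu,1/(1-\gamma)$ and $\log(2W/(\epsilon\zeta))$. They do not depend on $d_x$, $d_\theta$ or the teacher.

**Remark 4.6.** The constant $W$ can be exponential in $H$. If $W>\epsilon^{-1/2}$, one can replace Algorithm 2 by averages over fresh labeled on-policy comparisons (Appendix D.2). The better of the two variants uses $\tilde O(\min\{W\epsilon^{-1},\epsilon^{-3/2}\})$ labels and $\tilde O(\epsilon^{-3/2})$ transitions in total.

**Remark 4.7.** The running time is polynomial in $1/\epsilon$, $W$, $d_x$ and $d_\theta$. Algorithm 2 stores past requests, so LHO needs more memory than the method of Saxena et al. (2026). We do not claim that the $\epsilon^{-3/2}$ transition bound is optimal.

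**Theorem 4.8.** Let $W\ge4$ and $\epsilon\le2^{-14}$. There are two Bradley–Terry problems that differ only in the teacher, satisfy (3), and satisfy Assumptions 4.1–4.4 with absolute constants, for which the following holds. Suppose an algorithm uses at most $n$ labels and, on both problems, outputs $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$ with probability at least $2/3$. Then:

1. $n\ge2^{-15}/\epsilon$, even if it knows the dynamics and chooses comparisons adaptively;
2. $n\ge2^{-15}W/\epsilon$, if its labeled comparisons are independent draws from $\nu$.

By Markov's inequality, a uniformly chosen iterate of LHO has squared gradient norm at most $10\epsilon$ with probability at least $0.9-\zeta$. The upper and lower label bounds therefore match up to logarithms.

Transitions can be reused too when a crude model dominates the dynamics.

**Corollary 4.9.** In the setting of Theorem 4.5, suppose the learner can simulate a model MDP on the same spaces. Suppose also that, for comparisons and for trajectories of every length, the product in (3) is at most $W$, and the real law under $\pi_{\rm ref}$ is at most $W'$ times the model's law. Then the same stationarity guarantee is attainable with $\tilde O(WW'^2\epsilon^{-1})$ real transitions and labels in total.

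For example, let episodes end after $H_0$ decisions in an absorbing state where all policies agree. Let $\mathcal S$ have finite volume, and let the initial and transition densities be bounded. The model that draws every nonterminal state uniformly then qualifies, with $W$ and $W'$ at most exponential in $IH_0$. No smoothness of the dynamics is needed. The problems in Theorem 4.8 satisfy the hypotheses of the corollary, so its exponent of $\epsilon$ is optimal.

**Proof sketch of Theorem 4.5.** The updates (5) tolerate arbitrary errors in $\hat g_t$, provided their squares sum to a small constant (Lemma D.3). In that case the squared hypergradients and the squared steps also have bounded sums. The path of iterates then has length $O(\sqrt T)$, so it can be cut into $O(T)$ pieces of length $T^{-1/2}$.

An increment of $\mathcal G$ across $2^j$ pieces is needed only to relative accuracy about $2^{-j}$. There are $O(T2^{-j})$ such increments, and $2^j\le\sqrt T$. By Theorem 3.2, scale $j$ costs $\tilde O(W4^j)$ labels and $\tilde O(T2^j)$ transitions. Summing over $j$ gives $\tilde O(WT)$ and $\tilde O(T^{3/2})$. The full proof is in Appendix D. Appendix E proves Theorem 4.8 and Corollary 4.9.

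## 5 Conclusion

Up to logarithms and problem constants, a whole run of bilevel RL needs no more preference labels than one off-policy hypergradient estimate. This holds in any dimension, for any teacher, and without realizability of policies or values. We have not determined the best dependence on $W$ when labels may be requested interactively.

## Appendix A Related Work

### A.1 Bilevel optimization

The simultaneous update of the outer, inner and adjoint variables in (5) follows Dagréou et al. (2022). Yang et al. (2023) combined finite differences with variance reduction and obtained $O(\epsilon^{-1.5})$. Their inner problem is strongly convex and their sampling distribution is fixed. Estimating gradients through their increments follows Fang et al. (2018), and Asi et al. (2021) arranged such increments in a binary tree.

### A.2 Bilevel RL

Yang et al. (2025) and Zeng et al. (2026) treat finite spaces. The closest results to ours are those of Saxena et al. (2026), whose formulation we use, and Gaur et al. (2026). The latter also work with a locally curved response and share weighted trajectories between nearby policies. In single-level RL, Xu et al. (2020) use importance-weighted increments. Montenegro et al. (2025) reuse trajectories to reach rate $\tilde O(\epsilon^{-1})$, with a factor linear in the number of parameters.

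### A.3 Adaptive data analysis

Theorem 3.2 builds on four known ideas:

- a union bound over short transcripts (Dwork et al., 2015);
- online learning inside a query mechanism (Hardt and Rothblum, 2010);
- exponential-moment potentials (Catoni, 2012);
- reducing a vector mean to scalar queries by a random rotation (Feldman et al., 2017).

Huh (2026) studies efficient mechanisms for dense distributions, a setting close to ours. Gribelyuk et al. (2026) reweight a sample to answer $Q$ scalar queries to accuracy $\alpha$ from $\tilde O(\sqrt Q/\alpha+\alpha^{-2})$ points, with no unlabeled data. We use unlabeled data and bound the average error, with polylogarithmic dependence on $Q$. The $\alpha^{-3}$ lower bound of Lyu and Talwar (2025) concerns mechanisms that are also accurate on their own sample, which ours need not be.

## Appendix B Full LHO Algorithm Implementation

### B.1 Tracking the gradient

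The constants $\rho,C_1$ are from Lemma D.1, and $\varepsilon_*,\beta,C_*$ are from Lemma D.3. Set

$$T=\lceil\max\{C_*/\epsilon,\rho^{-2}\}\rceil,\quad\delta=T^{-1/2},\quad N=\lceil(2+\sqrt{C_*})T\rceil,\quad M=\lfloor\log_2(\rho/\delta)\rfloor .$$

Choose $0<\sigma\le\rho/\kappa$ and $\bar H=O(\log T)$ so that

$$C_1(\sigma+e^{-(1-\gamma)\bar H/4})\le\varepsilon_*\delta/2.\tag{6}$$

**Waypoints.** Put $\bar\omega_0=\omega_0$. After each update, cut the segment $[\omega_t,\omega_{t+1}]$ into $\max\{1,\lceil\|\omega_{t+1}-\omega_t\|/\delta\rceil\}$ equal pieces. Append their endpoints to the list $\bar\omega_0,\bar\omega_1,\dots$. Abort if more than $N$ waypoints would be needed.

**Increments.** The *scale* of index $q$ is the largest $j\le M$ such that $2^j$ divides $q$. At waypoint $q$, all rollouts use the policy component $\bar\theta$ of $\bar\omega_q$.

- If $j=M$, estimate $\mathcal G(\bar\omega_q)$ directly from (4).
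- If $j<M$, estimate $\mathcal G(\bar\omega_q)-\mathcal G(\bar\omega_{q-2^j})$ by taking the difference inside each expectation in (4). Add the result to the estimate stored at waypoint $q-2^j$.

The vector $\hat g_t$ is the estimate at the waypoint $\omega_t$.

**Streams.** A *stream* is a pair consisting of a scale and one of the $I+1$ terms in (4). There are $n_s=(M+1)(I+1)$ streams. Set

$$G_j=\frac{2C_12^j\delta}\rho,\quad R_j=\lceil N2^{-j}\rceil,\quad\eta=\frac{\varepsilon_*}{2n_s\sqrt{2N}},\quad\alpha_j=\frac\eta{G_j},\quad\zeta'=\frac\zeta{n_s+1}.$$

At scale $j$, estimate the $\hat{\mathcal D}$ term by averaging over $\lceil8\alpha_j^{-2}\log(2N/\zeta')\rceil$ fresh trajectories.

The $\hat\phi_i$ stream at scale $j$ has its own independent copy of Algorithm 2, with parameters $(R_j,\alpha_j,\zeta')$. Its binary label indicates whether the teacher chose $i$. Its request has $w=w_{\bar\theta}$, and $F$ is $\nabla\hat\phi_i$, or its increment, divided by $G_j$. The answer is multiplied by $G_j$.

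### B.2 Reusing the labels

Here and in Appendix C, the letters $a$ and $s$ denote answers and steps. Let $\alpha\le1/2$ be a power of $1/2$, to be fixed in Appendix C.2. Put $k=\alpha^{-2}$, and let $Q=2^K$ be the least power of two with $Q\ge2kR$. Define

$$\iota=\lceil10\log(WQ/\zeta)\rceil,\quad n=\lceil Wk\rceil,\quad m=24k\iota,\quad N_\ell=3\iota2^{K-\ell},\quad B_\ell=2\iota N_\ell .$$

Let $\chi(u)=\min\{1,\max\{0,u\}\}$. Each *level* $\ell=0,\dots,K$ owns $n$ independent labeled points $(z_i,y_i)$ from $\nu$. It also owns a function $u_\ell$ of $z$, initially zero. Write $S_\ell(f)=\frac1n\sum_iy_if(z_i)$.

**Algorithm 2.** On request $(w,F)$:

1. Draw $k$ points from $w\nu$, and let $V$ be the span of their $F$-values. Take a matrix $U$ with $k$ rows such that $U^\top U$ is the orthogonal projector onto $V$.
2. Let $\mathsf O$ be a $k\times k$ Hadamard matrix whose columns are multiplied by independent uniform signs. Put $h=\mathsf OUF$ and $\lambda=2\sqrt\iota$. List the functions $\chi(h_j/\lambda)$ and then $\chi(-h_j/\lambda)$ as $g=(g_1,\dots,g_{2k})$.
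3. Draw $m$ fresh points from $w\nu$, and let $\hat{\mathbb E}$ denote their average. For all $\ell$ and $j$, set
$$\Gamma=2\hat{\mathbb E}[gg^\top]+\mathrm{Id},\qquad o_{\ell j}=\hat{\mathbb E}[\chi(u_\ell)g_j],\qquad s_{\ell j}=0.$$
4. Call $\mathrm{Ask}(0,j)$ for $j=1,\dots,2k$ in order. Split the results into two halves $a^+,a^-\in\mathbb R^k$.
5. Return $\hat F=\frac\lambda kU^\top\mathsf O^\top(a^+-a^-)$.

**Procedure $\mathrm{Ask}(\ell,j)$.** Put $f=wg_j$.

1. While $S_\ell(e^{u_\ell}f)>2$, replace $u_\ell$ by $u_\ell-f/W$. Let $c$ be the number of these *filter steps*.
2. Compute the prediction and the window
$$\hat a=S_\ell(e^{u_\ell}f)+o_{\ell j}+\sum_{i<j}\Gamma_{ji}s_{\ell i},$$
$$\mathcal I=\big\{a'\in\alpha\mathbb Z\cap[0,1]:\ |a'-\min\{S_\ell(f),1\}|\le\alpha\sqrt{3B_\ell}+\alpha\big\}.$$
Let $a$ be a point of $\mathcal I$ nearest to $\hat a$.
3. If $\ell<K$, toss a fair coin. On heads, *forward* the query: let $b$ be the point of $\mathcal I$ nearest to $\mathrm{Ask}(\ell+1,j)$. In all other cases let $b=a$.
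4. Set $s_{\ell j}=(b-a)/16$ and replace $u_\ell$ by $u_\ell+s_{\ell j}f/W$. Return $a$.

The true value of this scalar query is $\bar f=\nu(pf)\in[0,1]$. Each $u_\ell$ is stored as a linear combination of at most $Q$ past query functions.

## Appendix C Proof of Theorem 3.2

Besides the scalar Hoeffding and Bernstein inequalities, we use two published bounds.

**(P)** (Pinelis, 1994.) The average of $k$ i.i.d. Euclidean vectors of norm at most $1$ is within $\sqrt{8\iota/k}$ of its mean with probability at least $1-2e^{-\iota}$.

**(T)** (Tropp, 2012.) Consider $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $\mathrm{Id}$ and norm at most $B$. Their average is $\succeq\frac12\mathrm{Id}$ with probability at least $1-de^{-m/(8B)}$.

Let $\psi(u)=\int_0^u\chi$. This function is nonnegative and nondecreasing, and its derivative is 1-Lipschitz. The proof bounds the following potential from above and below:

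$$\Psi_\ell(u)=\nu(pu)-S_\ell(e^u-1)-\nu(\psi(u)).$$

### C.1 Lemmas for the Proof of Theorem 3.2

**Lemma C.1.** For every fixed bounded function $u$, $\mathbb E\exp(n\Psi_\ell(u))\le1$.

*Proof.* For real $u$ we have $\exp(1-e^u)\le1-u+\psi(u)$. For $u\le0$, this follows from $1-e^u\le\log(1-u)$. For $u\ge0$, use $\exp(1-e^u)\le e^{-u}$ and integrate $1-e^{-u}\le\chi(u)$.

For one labeled point, since $0\le p\le1$,

$$\mathbb E e^{-y(e^{u(z)}-1)}=\nu\big(1-p+p\exp(1-e^u)\big)\le1-\nu(pu)+\nu(\psi(u))\le e^{-\nu(pu)+\nu(\psi(u))}.$$

Multiply over the $n$ independent points. ∎

**Lemma C.2.** A filter step does not decrease $\nu(pu_\ell)-S_\ell(e^{u_\ell})$. Step 4 of Ask, with step $s$, changes this quantity by at least

$$W^{-1}\big[s(\bar f-S_\ell(e^{u_\ell}f))-2s^2\big],$$

where $u_\ell$ is taken just before that step. Each level makes at most $W+Q$ filter steps in total.

*Proof.* We have $1-e^{-y}\ge y/2$ on $[0,1]$. A filter step therefore lowers $S_\ell(e^{u_\ell})$ by at least $S_\ell(e^{u_\ell}f)/(2W)>1/W$. It lowers $\nu(pu_\ell)$ by $\bar f/W\le1/W$.

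For Step 4, use $e^y\le1+y+y^2$ on $[-1,1]$, together with $f\le W$ and $S_\ell(e^{u_\ell}f)\le2$. The change in $S_\ell(e^{u_\ell})$ is at most $[sS_\ell(e^{u_\ell}f)+2s^2]/W$, which proves the second claim. This change is at most $1/W$, because $|s|\le1/16$.

Finally, $S_\ell(e^{u_\ell})$ starts at most at $1$ and stays nonnegative, and Step 4 occurs at most $Q$ times. This bounds the number of filter steps. ∎

**Lemma C.3.** Fix $\ell$. With probability at least $1-4e^{-\iota}$, all of the following hold:

1. At most $N_\ell$ queries reach level $\ell$.
2. At the end of the run, $\Psi_\ell(u_\ell)\le B_\ell/n$.
3. For every query reaching level $\ell$, the value $\bar f$ lies in the convex hull of $\mathcal I$, and $(a-\bar f)^2\le25\alpha^2B_\ell$.

*Proof.* The number of queries reaching level $\ell$ is dominated by a $\mathrm{Binomial}(Q,2^{-\ell})$ variable. It exceeds $N_\ell$ with probability at most $\exp((e-1)2^{K-\ell}-N_\ell)\le e^{-\iota}$.

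Represent each random draw, other than the labeled sample of level $\ell$, as a function of the history and an independent uniform seed. Condition on all these seeds. The sample of level $\ell$ affects the run only through the triples $(c,a,b)$ computed at that level. By Lemma C.2, a triple has at most $(W+Q+1)Q^2\le e^\iota/2$ possible values. Hence there are at most $e^{\iota N_\ell}$ strings of at most $N_\ell$ triples.

For each such string, replay the interaction, reading the triples from the string. The replay determines $u_\ell$ after those queries. It also determines the next function $f$ to reach level $\ell$, if there is one. Neither depends on the sample of level $\ell$.

By Lemma C.1, this $u_\ell$ has $\Psi_\ell(u_\ell)>B_\ell/n$ with probability at most $e^{-B_\ell}$. The variable $yf(z)$ lies in $[0,W]$ and has variance at most $W$. With $\varrho=\alpha\sqrt{3B_\ell}$, Bernstein's inequality gives

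$$\mathbb P\big(|\min\{S_\ell(f),1\}-\bar f|>\varrho\big)\le2e^{-n\varrho^2/(3W)}\le2e^{-B_\ell}$$

when $\varrho\le1$. The event is empty when $\varrho>1$.

A union bound over the strings costs $3e^{\iota N_\ell-B_\ell}\le3e^{-\iota}$. When claim 1 holds, every prefix of the actual run is one of these replays. This proves claim 2. It also shows that the grid points obtained by rounding $\bar f$ down and up both lie in $\mathcal I$, and that $|a-\bar f|\le2\varrho+\alpha\le5\alpha\sqrt{B_\ell}$. ∎

**Lemma C.4.** With probability at least $1-3Q(K+1)e^{-\iota}$, every level satisfies at the end of the run

$$32W\,\Psi_\ell(u_\ell)\ge\sum_{\text{queries forwarded by }\ell}\big[(a-\bar f)^2-(b-\bar f)^2-8\alpha^2\big].$$

*Proof.* Fix a request. Let $u_\ell^\circ$ be $u_\ell$ at its start, and put $f_j=wg_j$ and $\Sigma=\nu(wgg^\top)$. These are determined before the $m$ points are drawn. We claim that

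$$|o_{\ell j}-\nu(\chi(u_\ell^\circ)f_j)|\le\alpha\ \text{ for all }\ell,j,\qquad\Sigma\preceq\Gamma.\tag{7}$$

By Hoeffding's inequality, each scalar bound fails with probability at most $2e^{-\iota}$. For the matrix bound, apply (T) to

$$(\Sigma+\mathrm{Id})^{-1/2}(gg^\top+\mathrm{Id})(\Sigma+\mathrm{Id})^{-1/2},$$

whose norm is at most $3k$. The failure probability is at most $2ke^{-\iota}$. Thus (7) holds for all requests with the stated probability. Assume this from now on.

Fix $\ell$ and write $s_j=s_{\ell j}$. Filter steps only lower $u_\ell$, so at the end of the request $u_\ell\le u^\circ_\ell+\sum_js_jf_j/W$. Monotonicity and smoothness of $\psi$, together with $w\le W$, give

$$W\nu\big(\psi(u_\ell)-\psi(u^\circ_\ell)\big)\le\sum_js_j\nu(\chi(u_\ell^\circ)f_j)+\tfrac12s^\top\Sigma s .$$

By (7) and $\Gamma_{jj}\le3$, the right side is at most

$$\sum_j\Big[s_j\Big(o_{\ell j}+\sum_{i<j}\Gamma_{ji}s_i\Big)+\alpha|s_j|+\tfrac32s_j^2\Big].$$

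Combine this with Lemma C.2 and the definition of $\hat a$. Only forwarded queries have nonzero steps, so

$$W[\Psi_\ell(u_\ell)-\Psi_\ell(u_\ell^\circ)]\ge\sum_{\rm forwarded}\big[s(\bar f-\hat a)-\alpha|s|-4s^2\big].$$

If $\hat a$ lies in the hull of $\mathcal I$, then $|a-\hat a|\le\alpha$. Otherwise $a$ is the nearest endpoint, and $(b-a)(a-\hat a)\ge0$. In both cases $s(a-\hat a)\ge-\alpha|s|$. With $\Delta=b-a=16s$, each summand is therefore at least

$$s(\bar f-a)-2\alpha|s|-4s^2=\tfrac1{32}\big[(a-\bar f)^2-(b-\bar f)^2+\tfrac12\Delta^2-4\alpha|\Delta|\big].$$

Now use $\frac12\Delta^2-4\alpha|\Delta|\ge-8\alpha^2$, sum over requests, and note that $\Psi_\ell(0)=0$. ∎

Let $\mathcal E_\ell$ be the sum of $(a-\bar f)^2$ over all queries answered by level $\ell$.

**Lemma C.5.** With probability at least $1-8Q(K+1)e^{-\iota}$, we have $\mathcal E_0\le2100\,\iota^5Q\alpha^2$.

*Proof.* Let $\mathcal E'_\ell$ be the part of $\mathcal E_\ell$ that comes from forwarded queries. For such a query, $b$ is the projection of the answer of level $\ell+1$ onto the hull of $\mathcal I$. On the events of Lemmas C.3 and C.4, that hull contains $\bar f$, so projecting does not increase the error. Since $W/n\le\alpha^2$, on these events

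$$\mathcal E'_\ell\le\mathcal E_{\ell+1}+8\alpha^2N_\ell+32\alpha^2B_\ell\le\mathcal E_{\ell+1}+36\alpha^2B_\ell.\tag{8}$$

For a query at level $\ell<K$, put $Z=\min\{1,(a-\bar f)^2/(25\alpha^2B_\ell)\}$, and let $X\in\{0,1\}$ indicate heads. The value $Z$ is determined before the coin is tossed. Hence

$$\mathbb E[e^{Z(1-2X)/K}\mid\text{past}]=\cosh(Z/K)\le e^{Z/(2K^2)}.$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-\iota}$,

$$\Big(1-\frac1{2K}\Big)\sum Z\le2\sum ZX+K\iota .$$

Intersect all these events over the levels. By Lemma C.3, the truncation in $Z$ is then inactive. With (8) we obtain

$$\Big(1-\frac1{2K}\Big)\mathcal E_\ell\le2\mathcal E_{\ell+1}+100K\iota\alpha^2B_\ell .$$

We have $2^\ell B_\ell=6\iota^2Q$ and $(1-\frac1{2K})^K\ge\frac12$. At the top level, Lemma C.3 gives $2^K\mathcal E_K\le450\iota^3Q\alpha^2$. Multiplying the recursion by $2^\ell$ and iterating yields

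$$\mathcal E_0\le2(450+600K^2)\iota^3Q\alpha^2 .$$

The claim follows because $K\le\iota$. ∎

### C.2 Proof of Theorem 3.2

Fix a request. The average of $p(z)F(z)$ over the $k$ points of Step 1 lies in $V$. By (P),

$$\|\bar F-U^\top U\bar F\|^2\le8\iota\alpha^2$$

except with probability $2e^{-\iota}$.

Next, $\mathsf O^\top\mathsf O=k\,\mathrm{Id}$, so $U^\top U\bar F=\frac1kU^\top\mathsf O^\top\nu(wph)$. Also, $\lambda[\chi(h_j/\lambda)-\chi(-h_j/\lambda)]$ equals $h_j$ clipped to $[-\lambda,\lambda]$. Therefore

$$\|\hat F-U^\top U\bar F\|^2\le\frac{4\lambda^2}k\sum(a-\bar f)^2+\frac2k\sum_{j=1}^k\nu\big(wh_j^2\,\mathbf 1\{|h_j|>\lambda\}\big),$$

where the first sum runs over the $2k$ level-0 answers of this request.

For fixed $z$, we have $h_j(z)^2\le k$. Hoeffding's inequality over the signs gives $\mathbb P(|h_j(z)|>\lambda)\le2e^{-2\iota}$. The last term thus has expectation at most $4ke^{-2\iota}\le\alpha^2e^{-\iota}$. It exceeds $\alpha^2$ with probability at most $e^{-\iota}$.

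Since $\hat F\in V$, the two squared errors add. Sum over requests, and use Lemma C.5 and $Q\le4kR$:

$$\sum_r\|\hat F_r-\bar F_r\|^2\le R(8\iota+1)\alpha^2+\frac{16\iota}k\mathcal E_0\le C_0\iota^6R\alpha^2,$$

where $C_0$ is an absolute constant. The total failure probability is at most $(8Q(K+1)+3R)e^{-\iota}\le\zeta$.

Take the largest power $\alpha\le1/2$ of $1/2$ with $C_0\iota^6\alpha^2\le\alpha_*^2$. Then $k=\tilde O(\alpha_*^{-2})$. The algorithm uses $(K+1)n=\tilde O(Wk)$ labels, and $k+m=\tilde O(k)$ unlabeled points per request. ∎

## Appendix D Proof of Theorem 4.5

In this appendix, $C$ denotes a constant polynomial in $G,C_{\log},\tau,I,H,1/\mu$ and $1/(1-\gamma)$. Its value may change between lines. The constants $L$, $C_1$, $C_*$ and $1/\beta$ have the same dependence.

### D.1 Lemmas for the Proof of Theorem 4.5

**Lemma D.1.** Let $\rho=\min\{(1-\gamma)/(4G),1/(IHG)\}$. There are constants $L\ge\max\{1,\mu\}$ and $C_1\ge1$, independent of $\sigma$, $\bar H$ and $\bar\theta$, with the following properties for $0<\sigma\le\rho/\kappa$.

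1. The functions $\phi$, $J$, $\nabla_\theta J$ and their first two derivatives are bounded by $L$.
2. On $\{\|\theta-\bar\theta\|\le\rho,\ \|v\|\le\kappa\}$, every realization of $\nabla\hat{\mathcal D}$ and $\nabla\hat\phi_i$ is bounded by $C_1$ and is $C_1$-Lipschitz.
3. For $\|v\|\le\kappa$, we have $\|\mathcal G(\omega)-\nabla\mathcal L(\omega)\|\le C_1(\sigma+e^{-(1-\gamma)\bar H/4})$.

*Proof.* Let $\|\theta-\bar\theta\|\le2\rho$. Then $\Lambda_h\le e^{2(h+1)G\rho}$, so $\gamma^h\Lambda_h\le2e^{-(1-\gamma)h/2}$. The first three derivatives of $\log\Lambda_h$ are bounded by $(h+1)G$. Those of $\Lambda_h$ are therefore bounded by $5(h+1)^3G^3\Lambda_h$.

Consider derivatives of total order at most three, with at most two in $x$. By the product rule, each such derivative of the $h$-th term of $\hat J$ is bounded by $C(h+1)^3e^{-(1-\gamma)h/2}$. This bound is summable, so we may differentiate under the sum and the expectation. By change of measure, $J_{\bar H}:=\mathbb E\hat J$ is the truncation of (1) at horizon $\bar H$. Hence these derivatives of $\hat J$, $J_{\bar H}$ and $J$ are bounded by $C$. Those of $J-J_{\bar H}$ are bounded by $Ce^{-(1-\gamma)\bar H/4}$.

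For $\|\theta-\bar\theta\|\le\rho$ we have $dP_\theta/dP_{\bar\theta}\le e^{IHG\rho}\le e$. The same calculation bounds $\hat\phi_i$, $\phi$ and their first two derivatives. This proves claim 1, and claim 2 for $\hat\phi_i$.

Claim 2 for $\hat{\mathcal D}$ follows by differentiating twice in

$$\hat{\mathcal D}(\omega;\xi)=\int_0^1\langle v,\nabla_\theta\hat J(\theta+u\sigma v,x;\xi)\rangle\,du,$$

where the policy argument stays within $2\rho$ of $\bar\theta$.

Finally, the $v$-block of $\mathbb E\nabla\hat{\mathcal D}$ is $\nabla_\theta J_{\bar H}(\theta+\sigma v,x)$. Its $(x,\theta)$-block is $\int_0^1\nabla_{(x,\theta)}\nabla_\theta J_{\bar H}(\theta+u\sigma v,x)\,v\,du$. Setting $\sigma=0$ and replacing $J_{\bar H}$ by $J$ gives the blocks of $\nabla(\mathcal L-\phi)$. By the bounds above, these two changes cost at most $C\sigma$ and $Ce^{-(1-\gamma)\bar H/4}$. ∎

**Lemma D.2 (Warm start).** From $O(\log(2/\zeta'))$ transitions and no labels, one can compute $\theta_0$ such that $\|\theta_0-\theta^*(x_0)\|\le1/\kappa$ with probability at least $1-\zeta'$.

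*Proof.* Put $\delta_0=\mu/(4\kappa)$ and start from $\theta_{\rm init}$. Repeat the following at most $\lceil2L^2/\delta_0^2\rceil$ times. Estimate $\nabla_\theta J(\theta,x_0)$ by an average $\hat g$ of $\nabla_\theta\hat J$ over fresh on-policy trajectories. Stop if $\|\hat g\|\le3\delta_0$, and otherwise add $\hat g/L$ to $\theta$.

By (P) and the proof of Lemma D.1, a constant horizon and batches of size $O(\log(2/\zeta'))$ make all estimates $\delta_0$-accurate with probability at least $1-\zeta'$. Each step then raises $J$ by at least

$$\|\hat g\|(\|\hat g\|/2-\delta_0)/L\ge3\delta_0^2/(2L).$$

Since $|J|\le L$, the stopping test is met within the allowed number of rounds. At that point $\|\nabla_\theta J\|\le4\delta_0=\mu/\kappa$, and Assumption 4.4 applies. ∎

**Lemma D.3.** Let $\varepsilon_*=1/(4\kappa^2)$. There are constants $\beta,C_*>0$ such that the following holds for every $T'$. Suppose that $\|\theta_0-\theta^*(x_0)\|\le1/\kappa$, that $v_0=0$, and that the errors $\varepsilon_t=\|\hat g_t-\nabla\mathcal L(\omega_t)\|$ satisfy $\sum_{t<T'}\varepsilon_t^2\le\varepsilon_*^2$. Then the iterates (5) satisfy

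$$\sum_{t<T'}\big(\|\nabla\Phi(x_t)\|^2+\|\omega_{t+1}-\omega_t\|^2\big)\le C_* .$$

*Proof.* By Assumption 4.3 and Lemmas 3.1 and D.1, the map $\theta^*$ is $\kappa$-Lipschitz and $\|v^*\|\le\kappa$. The maps $A^{-1}$, $v^*$ and $\nabla\Phi$ are $C$-Lipschitz. Put

$$e_t=\|\theta_t-\theta^*(x_t)\|,\qquad e'_t=\|v_t-v^*(x_t)\|,\qquad\Delta_t=\beta\|\hat g^x_t\|.$$

*Policy error.* The vector $\nabla_\theta J(\theta_t,x_t)$ is within $Le_t^2/2$ of $A(x_t)(\theta^*(x_t)-\theta_t)$. Also $\|\mathrm{Id}-A/L\|\le1-1/\kappa$. If $e_t\le1/\kappa$, it follows that

$$e_{t+1}\le\Big(1-\frac1{2\kappa}\Big)e_t+\varepsilon_t+\kappa\Delta_t.\tag{9}$$

We have $\|\hat g^x_t\|\le L+L\kappa+\varepsilon_*\le3L\kappa$. For $\beta\le1/(12L\kappa^4)$, the last two terms of (9) sum to at most $1/(2\kappa^2)$. By induction, $e_t\le1/\kappa$ for all $t\le T'$.

*Adjoint error.* The vector $\nabla_\theta\mathcal L(\omega_t)$ is within $2L\kappa e_t$ of $A(x_t)(v^*(x_t)-v_t)$. The projection $\Pi$ is nonexpansive and fixes $v^*(x_t)$. Hence

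$$e'_{t+1}\le(1-1/\kappa)e'_t+2\kappa e_t+\varepsilon_t+C\Delta_t .$$

Together with (9), the combination $E_t=e'_t+8\kappa^2e_t$ satisfies

$$E_{t+1}\le\Big(1-\frac1{4\kappa}\Big)E_t+C(\varepsilon_t+\Delta_t).$$

Take $\ell_2$ norms over $t$ and use $E_0\le9\kappa$. This gives

$$\sum_{t<T'}E_t^2\le C\Big(1+\beta^2\sum_{t<T'}\|\hat g_t^x\|^2\Big).\tag{10}$$

*Descent.* Lemma 3.1 gives $\|\hat g_t^x-\nabla\Phi(x_t)\|\le\varepsilon_t+CE_t$. If $\beta$ is at most half the inverse Lipschitz constant of $\nabla\Phi$, then

$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac\beta2\|\nabla\Phi(x_t)\|^2-\tfrac\beta4\|\hat g^x_t\|^2+\tfrac\beta2\|\hat g^x_t-\nabla\Phi(x_t)\|^2 .$$

Sum over $t<T'$, and use $|\Phi|\le L$ and (10):

$$\sum\|\nabla\Phi(x_t)\|^2+\tfrac12\sum\|\hat g^x_t\|^2\le4L/\beta+C+C\beta^2\sum\|\hat g^x_t\|^2 .$$

Here $C$ does not depend on $\beta$. Choose $\beta$ to satisfy also $C\beta^2\le1/4$. Both sums on the left are then bounded by a constant, and so is $\sum E_t^2$ by (10). The lemma follows because $\|\omega_{t+1}-\omega_t\|\le\Delta_t+C(E_t+\varepsilon_t)$. ∎

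### D.2 Proof of Theorem 4.5

**The requests are valid.** Whatever answers are returned, all waypoints have $\|v\|\le\kappa$, and $\|\bar\omega_q-\bar\omega_{q-2^j}\|\le2^j\delta\le\rho$. By Lemma D.1, the integrands at a scale $j<M$ have norm at most $C_12^j\delta\le G_j$. At scale $M$ their norm is at most $C_1\le G_M$, because $2^{M+1}\delta>\rho$. A stream at scale $j$ receives at most $R_j\le2N2^{-j}$ requests.

For each copy of Algorithm 2, the rest of LHO is a caller in the sense of Section 3.2. Indeed, it sees that copy's randomness only through the answers.

**The total error is small.** Apply Theorem 3.2 to the label streams, (P) to the other streams, and Lemma D.2 to the warm start. With probability at least $1-\zeta$, the warm start succeeds and every stream at scale $j$ has total squared error at most $R_j\eta^2$. Work on this event.

The estimate at a waypoint is a sum of at most one answer from each stream. An answer given at index $q$ and scale $j$ is used only at indices in $[q,q+2^j)$. By Cauchy–Schwarz, the squared errors in $\mathcal G$, summed over all waypoints, are at most

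$$n_s\sum_{\rm streams}2^jR_j\eta^2\le2Nn_s^2\eta^2=\varepsilon_*^2/4 .$$

By (6) and Lemma D.1, the squared biases $\|\mathcal G-\nabla\mathcal L\|^2$ at $T$ iterates sum to at most $\varepsilon_*^2/4$. The triangle inequality now gives $\sum\varepsilon_t^2\le\varepsilon_*^2$ over all iterates that are reached.

**The run does not abort.** Suppose $\omega_0,\dots,\omega_{T'-1}$ have been reached, with $T'\le T$. By Lemma D.3, the number of waypoints needed to reach $\omega_{T'}$ is at most

$$1+\sum_{t<T'}\big(1+\|\omega_{t+1}-\omega_t\|/\delta\big)\le1+T+\sqrt{TC_*}/\delta\le N .$$

By induction, all $T$ iterations are completed. Lemma D.3 then gives

$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le C_*/T\le\epsilon.$$

**Sample counts.** We have $\alpha_j^{-2}=\tilde O(4^j)$ and $2^M\le\sqrt T$. The number of labels is

$$I\sum_{j\le M}\tilde O(W4^j)=\tilde O(WT).$$

A trajectory costs $\bar H$ transitions and a comparison costs $IH$. The number of unlabeled transitions is therefore

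$$(\bar H+I^2H)\sum_{j\le M}R_j\,\tilde O(4^j)=\tilde O(T^{3/2}).$$

Since $T=O(\epsilon^{-1})$, the theorem follows. ∎

For the variant in Remark 4.6, answer a label request by averaging $yF(z)$ over $\lceil8\alpha_j^{-2}\log(2N/\zeta')\rceil$ fresh labeled on-policy comparisons. Bound (P) gives the same guarantee for each stream, so the proof is unchanged. Labels and transitions then both number $\tilde O(T^{3/2})$.

## Appendix E Proofs of Theorem 4.8 and Corollary 4.9

### E.1 Proof of Theorem 4.8

Take $H=1$, $I=2$, $\tau=1$, $\gamma=1/2$ and $\mathcal A=[0,2)$. There is one initial state. It leads to an absorbing state with zero reward, where all policies are uniform. At the initial state, let

$$r(a,x)=\cos(2\pi a-x),\qquad\pi(a|\theta)=\tfrac12\big(1+\tfrac12\tanh(\theta)\cos4\pi a\big),\qquad x,\theta\in\mathbb R.$$

The expected reward is zero for every $\theta$, so $J$ is the policy's entropy plus a constant. Its unique maximizer is $\theta^*=0$, and $-\partial_\theta^2J(0,x)=1/8$. With $\theta_{\rm init}=0$, Assumptions 4.1–4.4 hold with absolute constants. Let $\pi_{\rm ref}$ have density $W^{-1/2}$ on $[0,1)$ and $1-W^{-1/2}$ on $[1,2)$. Then (3) holds.

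For a comparison $(a_0,a_1)$, put $D_x=r(a_1,x)-r(a_0,x)$. The Bradley–Terry loss of label $y\in\{0,1\}$ is $\log(1+e^{D_x})-yD_x$. Teacher $b$ returns label $1$ with probability

$$p^{(b)}=\tfrac12+\tfrac18D_b\,\mathbf 1\{a_0<1,\ a_1<1\}\in[\tfrac14,\tfrac34].$$

Under the uniform policy, $\mathbb E\log(1+e^{D_x})$ does not depend on $x$, and $\mathbb ED_x=0$. Moreover,

$$\mathbb E\big[D_bD_x\mathbf 1\{a_0<1,\ a_1<1\}\big]=\tfrac14\cos(x-b).$$

Hence $\Phi_b'(x)=\frac1{32}\sin(x-b)$.

Compare the teachers $0$ and $b=128\sqrt\epsilon\le1$. A point with squared gradient at most $\epsilon$ for both would give

$$\sin b\le|\sin x|+|\sin(x-b)|\le64\sqrt\epsilon=b/2,$$

which is false. The two laws of the algorithm's output are thus at total variation distance at least $1/3$. By Pinsker's inequality and data processing, the KL divergence between the two transcripts is at least $2/9$.

Only the labels depend on the teacher. Since $|p^{(b)}-p^{(0)}|\le b/4$, each label contributes at most $(b/4)^2/(3/16)=b^2/3$ to the divergence, whichever comparison is chosen. The chain rule gives $n\ge2/(3b^2)\ge2^{-15}/\epsilon$.

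A comparison drawn from $\nu$ has both actions below $1$ with probability $1/W$. Otherwise its label contributes nothing. Each such label therefore contributes at most $b^2/(3W)$ in expectation, which proves the second claim. ∎

### E.2 Proof of Corollary 4.9

Answer every stream, including the $\hat{\mathcal D}$ streams, with its own copy of Algorithm 2. For a $\hat{\mathcal D}$ stream, a point is a trajectory of length $\bar H$ and $p\equiv1$.

Let $\nu$ and $\nu'$ be the real and model laws of a point under $\pi_{\rm ref}$. Put

$$p'=\frac p{W'}\frac{d\nu}{d\nu'}\in[0,1].$$

Then $\nu(w_\theta pF)=W'\nu'(w_\theta p'F)$. The measure $w_\theta\nu'$ is the model's law under policy $\theta$, so all unlabeled points can be simulated. Apply Theorem 3.2 to $(\nu',p')$ with accuracy $\alpha_j/W'$, and multiply the answers by $W'$.

It remains to supply the labeled points. Algorithm 2 uses them only through $S_\ell$, which ignores points with label $0$. Generate each one as follows. With probability $1/W'$, draw a real point from $\nu$ together with its binary label. Otherwise, record label $0$. On the event that the label is $1$, the point has sub-probability law $p\nu/W'=p'\nu'$, as required.

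Each stream now has the guarantee used in Appendix D.2, so that proof applies. Including the warm start, the number of real transitions and labels is

$$\sum_{j\le M}\tilde O(WW'^24^j)=\tilde O(WW'^2\epsilon^{-1}).\qquad∎$$
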